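# A RATE IMPROVEMENT OVER COLUMN-WISE BLOCKING ON A PLANE UNDER SEPARABLE EXPONENTIAL CORRELATION

Claude

*Autonomous unpublished manuscript*

*Abstract*: We study the fraction of the effective sample size lost by block likelihood inference, in the worst case over $\rho$, for a Gaussian field on a square grid with constant mean and correlation $\rho^{|x-x'|+|y-y'|}$. With many blocks of size $b$, column-wise blocking loses a fraction of order $b^{-1/2}$. For a family of grid and block sizes, we construct a blocking, free of $\rho$ and with equal blocks, that loses only $O\{b^{-2/3}(\log b)^{1/3}\}$. On sufficiently large grids, the exponent $2/3$ is best possible among blockings whose weights have bounded cancellation, a class that contains ours. On such grids the exponent $1/2$ cannot be improved if negative weights are disallowed, or if the two axes have separate unknown correlation parameters.

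**1. Introduction**

The effective sample size (ESS) of Vallejos and Osorio (2014) measures the Fisher information on the mean of a correlated Gaussian sample. For large samples, one often splits the sites into blocks and multiplies the likelihoods of the blocks (Caragea and Smith, 2007). Acosta et al. (2021) used Godambe information to define the corresponding quantity $\mathrm{ESS}_B$, which never exceeds ESS.

Our starting point is the work of Mukerjee (2021) on the choice of blocks. He introduced column-wise (CW) blocking, in which each block is a subgrid spread over the whole region, and found it markedly better than contiguous blocks. He observed that efficiencies fall on passing from a line to a plane, and related this to the curse of dimensionality. He also asked whether some equally convenient blocking is still more efficient, and his findings suggested a negative answer. More recently, Alegría (2024) studied numerically the effect of block size on covariance estimation. We know of no earlier result that improves on the rate of CW blocking on a plane.

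We take up this question for the first of Mukerjee's planar models, the exponential correlation based on the $L_1$-distance. Our criterion is the largest value over $\rho$ of the loss $1-\mathrm{ESS}_B/\mathrm{ESS}$. For CW blocking with many blocks of a large size $b$, this is about $4/(3\sqrt b)$.

It turns out that, subject to divisibility, every CW block can be cut into any fixed number of equal pieces at asymptotically no cost. Letting the number of pieces grow gives a worst-case loss $O\{b^{-2/3}(\log b)^{1/3}\}$. The resulting estimator has some negative weights, and we show that on large grids these are necessary. We also show that, on such grids, the exponent $2/3$ cannot be exceeded while the cancellation between positive and negative weights stays bounded.

For a single design under a separable covariance, it is well known that sparse grids can outperform product grids; see Smolyak (1963) and Plumlee (2014). Our formula for the weights of one block is of the sparse grid type. A good single design does not settle the present problem, however. The blocks must partition the grid, and under short-range correlation each of them carries only a small part of the information. What matters is then how the weights of different blocks add up.

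Section 2 sets up the problem and evaluates CW blocking. The construction is in Section 3 and the lower bounds are in Section 4. Section 5 states what remains open.

**2. Preliminaries**

Write $[N]=\{1,\ldots,N\}$. A Gaussian field with constant mean and variance is observed at the $n=N^2$ sites of $I=[N]^2$, where $N\ge2$. Except in Subsection 4.3, its correlation matrix is

$$R=R_1\otimes R_1,\qquad R_1=(\rho^{|x-x'|}),\qquad \rho=\exp(-\theta),\quad \theta>0. \tag{1}$$

This is model (18) of Mukerjee (2021). The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Constants implied by $O(\cdot)$ are absolute too.

For vectors indexed by $I$, put $\langle f,f'\rangle=f^TRf'$ and $\|f\|^2=\langle f,f\rangle$. The same notation is used on $[N]$, with $R_1$ in place of $R$. Let $|f|$ be the vector of absolute values of $f$, and $|f|_1$ their sum, so that $\|f\|\le|f|_1$. We write $\delta_i$ for a unit vector, $\mathbf 1$ for a vector of ones and $\mathbf 1_A$ for an indicator.

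The *weight vector* $w_B$ of a nonempty set $B$ is the unique vector supported on $B$ with $Rw_B=1$ on $B$. For $i\in B$, we have $\langle w_B,\delta_i\rangle=1$. Also $\|w_B\|^2=\mathbf 1^Tw_B=\langle w_B,w_I\rangle$. Hence $1\le\|w_B\|\le\|w_I\|$.

A *blocking* is a partition $\{B_1,\ldots,B_m\}$ of $I$. With $W=\sum_u w_{B_u}$, the block likelihood estimator of the mean has coefficients proportional to $W$. The definitions of Vallejos and Osorio (2014) and Acosta et al. (2021) read

$$\mathrm{ESS}=\|w_I\|^2,\qquad \mathrm{ESS}_B=(\mathbf 1^TW)^2/\|W\|^2.$$

Since $\mathbf 1^TW=\langle W,w_I\rangle$,

$$\mathrm{Loss}:=1-\mathrm{ESS}_B/\mathrm{ESS}=\sin^2\angle(W,w_I). \tag{2}$$

Let maxLoss be the supremum of Loss over $0<\rho<1$. Define the *cancellation factor* of the blocking by

$$\Lambda=\sup_{\rho}\ \max_u\ \max_{i\in B_u}\ (R|w_{B_u}|)(i). \tag{3}$$

Without the absolute values, this would equal 1. Thus $\Lambda\ge1$, with equality exactly when all weights are nonnegative for all $\rho$.

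On a line the weights are known explicitly; see, e.g., Leinster and Willerton (2013), where $\mathbf 1^Tw_A$ is called the magnitude of $A$. Put $\tau(g)=\tanh(\theta g/2)=(1-\rho^g)/(1+\rho^g)$ and $\tau(\infty)=1$. If $x\in A\subset[N]$ is at distances $g^-$ and $g^+$ from its neighbours in $A$, a missing neighbour being at distance $\infty$, then

$$w_A(x)=\{\tau(g^-)+\tau(g^+)\}/2. \tag{4}$$

The function $R_1w_A$ is convex between consecutive points of $A$ and decays beyond the extreme ones, so $0\le R_1w_A\le1$ everywhere. Since $w_{A\times A'}=w_A\otimes w_{A'}$, every blocking into Cartesian products has $\Lambda=1$. We abbreviate $w_0=w_{[N]}$ and $E=\mathbf 1^Tw_0=1+(N-1)\tau(1)$, so that $\mathrm{ESS}=E^2$.

Let $N=Md$ with $M,d\ge2$. CW blocking consists of the $d^2$ blocks

$$\{(u_1+(x-1)d,\ u_2+(y-1)d):x,y\in[M]\},\qquad u_1,u_2\in[d], \tag{5}$$

each of size $M^2$. Put $\alpha=\tau(d)$ and $\alpha'=(1-\alpha)/2$. By (4), the vector $W$ of this blocking is $v\otimes v$, where $v$ equals $\alpha+\alpha'$ at the first $d$ and last $d$ points of $[N]$, and $\alpha$ elsewhere.

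**Proposition 1**. *The CW blocking* (5) *has* $\mathrm{maxLoss}\le4/(3M)$. *Moreover,* $\mathrm{maxLoss}\sim4/(3M)$ *as* $M,d\to\infty$.

*Proof.* Let $S_x=\sum_{j=x}^{d-1}\rho^j$ and $\lambda=\alpha/\tau(1)=(1+\rho)S_0/(1+\rho^d)$. Then $v-\lambda w_0=f+f'$, where

$$f=(\rho^d\mathbf 1_{[d]}-\rho S_0\delta_1)/(1+\rho^d)$$

and $f'$ is the mirror image of $f$. The sum $\sum_{i\le x}\rho^{x-i}f(i)$ equals $-S_x/(1+\rho^d)$ for $1\le x<d$, and vanishes for $x\ge d$. The identity $\rho^{|i-j|}=(1-\rho^2)\sum_{x=\max(i,j)}^\infty\rho^{x-i}\rho^{x-j}$ therefore gives $\langle f,f'\rangle=0$ and

$$\frac{\|v-\lambda w_0\|^2}{\|\lambda w_0\|^2}=\frac{2\tau(1)}{E}\sum_{x=1}^{d-1}\Big(\frac{S_x}{S_0}\Big)^2\le\frac2N\sum_{x=1}^{d-1}\Big(1-\frac xd\Big)^2\le\frac{2}{3M}. \tag{6}$$

Thus $\sin^2\angle(v,w_0)\le2/(3M)$. The first assertion follows, as $\mathrm{Loss}=1-\cos^4\angle(v,w_0)$.

Now take $\theta=1/(d\sqrt M)$ and let $M,d\to\infty$. Then $\theta d\to0$ and $\theta N\to\infty$, so both inequalities in (6) are asymptotic equalities. Since $|\mathbf 1^Tf|\le\theta d^2$, the component of $f+f'$ along $w_0$ has squared norm $O(\theta d^3/M)$. This is negligible against $\|f+f'\|^2$, which is of order $\theta d^3$. Hence $\sin^2\angle(v,w_0)\sim2/(3M)$. □

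**3. Parquet blocking**

*3.1. The construction*

Let $K\ge3$ and $L,d\ge2$ be integers, and put $M=KL$, $N=Md$. Call the CW blocks (5) *parents*, number them $q=0,\ldots,d^2-1$ in any order, and put

$$\gamma_q=1+q/d^2.$$

We cut each parent into $L$ blocks, working in its coordinates $(x,y)\in[M]^2$ from (5). For $x\in[M]$, let $\bar x\in[L]$ be the residue of $x$ modulo $L$, and put

$$x^*=\min(x,M+1-x),\qquad j(x)=\lceil x^*/L\rceil.$$

A site $(x,y)$ of parent $q$ is called *horizontal* if

$$j(y)>\gamma_q\,j(x),\qquad\text{or if}\qquad x^*<L\ \text{ and }\ y^*>1. \tag{7}$$

Otherwise it is *vertical*. Horizontal sites receive the label $\bar y$ and vertical sites the label $\bar x$. The sites of one parent that share a label form a block. We call the result *parquet blocking*. For example, if $K=L=3$, a parent is labelled as follows, with $x$ running across and $y$ running down:

$$\begin{array}{ccc|ccc|ccc}
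1&2&3&1&2&3&1&2&3\\
2&2&3&1&2&3&1&2&2\\
3&3&3&1&2&3&1&3&3\\ \hline
1&1&1&1&2&3&1&1&1\\
2&2&2&1&2&3&2&2&2\\
3&3&3&1&2&3&3&3&3\\ \hline
1&1&3&1&2&3&1&1&1\\
2&2&3&1&2&3&1&2&2\\
1&2&3&1&2&3&1&2&3
\end{array}$$

To count the labels, divide a parent into $K^2$ tiles of size $L\times L$. Apart from the four corner tiles, each tile is wholly horizontal or wholly vertical, and so contains each label $L$ times. The horizontal sites of the corner tiles form the set $\{x:x^*<L\}\times\{y:1<y^*\le L\}$. Its two factors have the same multiset of residues, so labelling it by $\bar y$ gives the same counts as labelling it by $\bar x$. Hence the corner tiles together contain each label $4L$ times. Parquet blocking thus has

$$m=Ld^2\ \text{ blocks, each of size }\ b=K^2L.$$

*3.2. The weights*

Fix a parent, and write $\gamma=\gamma_q$. By (7), a site is horizontal if and only if $x^*\le\ell(y)$, and vertical if and only if $y^*\le h(x)$, where

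$$\ell(y)=\begin{cases}0,&y^*=1,\\ L-1,&1<y^*\le L,\\ L(\lceil j(y)/\gamma\rceil-1),&y^*>L,\end{cases}\qquad h(x)=\begin{cases}1,&x^*<L,\\ L\lfloor\gamma j(x)\rfloor,&x^*\ge L.\end{cases} \tag{8}$$

These are nondecreasing in $y^*$ and $x^*$, respectively. Set $\ell=h=0$ outside $[M]$.

Subsets of $[M]$, and vectors on it, are identified through (5) with their counterparts in $[N]$. Thus a gap of $g$ in parent coordinates enters (4) as $\tau(gd)$. Put $\beta=\tau(Ld)$ and $\beta'=(1-\beta)/2$. For $t\in[L]$ and integers $k\ge0$, let

$$G_t=\{x\in[M]:\bar x=t\},\qquad A_t(k)=G_t\cup\{x:x^*\le k\},\qquad D_t(k)=w_{A_t(k)}-w_{G_t}.$$

The block labelled $t$ is the union of the rows $A_t(\ell(y))\times\{y\}$, $y\in G_t$, and the columns $\{x\}\times A_t(h(x))$, $x\in G_t$.

**Proposition 2**. *The block labelled $t$ has weight vector*

$$w_{G_t}\otimes w_{G_t}+\sum_{y\in G_t}p_y\otimes\delta_y+\sum_{x\in G_t}\delta_x\otimes p'_x, \tag{9}$$

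*where*

$$p_y=\beta D_t(\ell(y))+\beta'\sum_{y'=y\pm L}\big\{D_t(\ell(y))-D_t(\min(\ell(y),\ell(y')))\big\}, \tag{10}$$

*and $p'_x$ is defined in the same way with $h$ in place of $\ell$.*

*Proof.* For $k\ge1$, the set $T_k=\{y\in G_t:\ell(y)\ge k\}$ is a run of consecutive elements of $G_t$. By (4), its weight at $y\in T_k$ is $\beta$ plus $\beta'$ times the number of $y'=y\pm L$ outside $T_k$. Hence, with $w_\emptyset=0$, the second term of (9) equals

$$P=\sum_{k\ge1}\{D_t(k)-D_t(k-1)\}\otimes w_{T_k}.$$

Now $R_1\{D_t(k)-D_t(k-1)\}$ vanishes on $A_t(k-1)$. So $RP$ vanishes whenever $x\in G_t$. Likewise, $R$ times the third term of (9) vanishes whenever $y\in G_t$.

Let $y\in G_t$ and $x\in A_t(\ell(y))$. Only the terms with $k\le\ell(y)$ contribute to $(RP)(x,y)$, and for these $(R_1w_{T_k})(y)=1$. Therefore $(RP)(x,y)=1-(R_1w_{G_t})(x)$, while the first term of (9) contributes $(R_1w_{G_t})(x)$. Thus $R$ times (9) equals 1 on the rows of the block, and in the same way on its columns. Finally, (9) is supported on the block. □

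**Remark 1**. Parquet blocking lacks the translation structure described in Remark 1 of Mukerjee (2021). Under (1), this causes no computational difficulty. By (4) and (9), the weights of a block take $O(b)$ operations and no matrix inversion. Since $R_1^{-1}$ is tridiagonal, $\mathrm{ESS}_B$ takes $O(n)$ operations in all. □

*3.3. Efficiency*

The next result is proved in the appendix. It compares parquet blocking with the parent CW blocking, whose blocks are $L$ times as large.

**Theorem 1**. *Under model* (1), *let $N=KLd$ with $K\ge3$ and $L,d\ge2$.*

(a) *For every $\rho$, the losses of parquet blocking and of its parent blocking satisfy*

$$\Big|\sqrt{\mathrm{Loss}_{\rm parquet}}-\sqrt{\mathrm{Loss}_{\rm parent}}\Big|\le C\Big(\frac{\log K}{K^2}+\frac1{Kd^2}\Big)^{1/2}.$$

(b) *Parquet blocking has $\Lambda\le C$.*

**Corollary 1**. (a) *If $L$ is fixed and $K,d\to\infty$, then parquet blocking has* $\mathrm{maxLoss}\sim4/(3\sqrt{Lb})$.

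(b) *If $L=\lceil K/\log K\rceil$ and $d^2\ge L$, then parquet blocking has* $\mathrm{maxLoss}\le Cb^{-2/3}(\log b)^{1/3}$.

*Proof.* Apply Proposition 1 with $M=KL=\sqrt{Lb}$. In (a), the bound in Theorem 1(a) is $o(K^{-1/2})$. In (b), both $1/(KL)$ and $1/(Kd^2)$ are at most $(\log K)/K^2$, and $b$ is of order $K^3/\log K$. □

When $L$ is a perfect square, there is a CW blocking with the same $n$, $m$ and $b$ as the parquet blocking. By Proposition 1 and Corollary 1(a), its worst-case loss is asymptotically $\sqrt L$ times as large.

**Remark 2**. Three ideas underlie the construction.

First, the loss in (6) is a boundary effect, governed by the spacing perpendicular to the boundary. Parquet blocks keep the spacing $d$ in that direction and have spacing $Ld$ in the other. Both orientations give the same interior weight $\alpha\beta$.

Second, the weights are disturbed along the seams where the two orientations meet. The slopes $\gamma_q$ put the seams of different parents in different places, so that these disturbances are nearly orthogonal.

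Third, the second clause of (7) lets a block imitate the observation $X(1,1)$ at a corner of its parent by $X(1,t)+X(t,1)-X(t,t)$. This uses a negative weight. □

**4. Lower bounds**

*4.1. Test vectors*

Let $\|\psi\|_*^2=\psi^TR^{-1}\psi$, with the analogous notation on $[N]$. Suppose that $\mathrm{Loss}\le\varepsilon\le1/2$ at some $\rho$, and put $\lambda=\mathbf 1^TW/\mathrm{ESS}$. Note that $\lambda$ depends on $\rho$ and that $\lambda\ge m/\mathrm{ESS}$. The projection of $W$ on $w_I$ is $\lambda w_I$, so (2) gives $\|W-\lambda w_I\|^2\le2\varepsilon\lambda^2\,\mathrm{ESS}$. Hence, for every $\psi$,

$$|\psi^TW-\lambda\psi^Tw_I|\le\lambda\,(2\varepsilon\,\mathrm{ESS})^{1/2}\,\|\psi\|_*. \tag{11}$$

The tridiagonal matrix $R_1^{-1}$ has row sums $w_0$ and off-diagonal entries $-\kappa$, where $\kappa=1/(2\sinh\theta)\le1/(2\theta)$. So, on $[N]$,

$$\|f\|_*^2=\sum_xw_0(x)f(x)^2+\kappa\sum_{x<N}\{f(x+1)-f(x)\}^2. \tag{12}$$

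For a positive integer $s$, let $\chi_s(x)=\max\{0,1-(x-1)/s\}$, which is supported on $[s]$. If $1/N\le\theta\le1/s$, then (4) and (12) give

$$\theta N/3\le E\le3\theta N/2,\qquad\|\mathbf 1\|_*^2=E,\qquad\chi_s^Tw_0\ge1/2,\qquad\|\chi_s\|_*^2\le2/(\theta s). \tag{13}$$

We also need to know that negative weights cannot conceal the presence of a block near a corner. The proof uses the exponential conjugation device of Combes and Thomas (1973).

**Proposition 3**. *Let $\varphi(x)=\exp(-\theta x/5)$ and $\psi=\varphi\otimes\varphi$. Under* (1), *every nonempty $B\subset I$ satisfies* $\psi^Tw_B\ge\frac12\max_{i\in B}\psi(i)$.

*Proof.* Let $Q=R_1^{-1}$, $\omega=\theta/10$ and $\Gamma=\mathrm{diag}\{\exp(-\omega x)\}$. For any vectors $f$ and $g$,

$$\begin{aligned}f^T(\Gamma Q\Gamma^{-1}-Q)g={}&-\kappa(\cosh\omega-1)\sum_{x<N}(f_xg_{x+1}+f_{x+1}g_x)\\&-\kappa\sinh\omega\sum_{x<N}\{f_x(g_{x+1}-g_x)-g_x(f_{x+1}-f_x)\}.\end{aligned}$$

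We have $w_0\ge\tau(1)$ and $\kappa/\tau(1)=1/\{4\sinh^2(\theta/2)\}$. By (12) and the Cauchy–Schwarz inequality, the above is at most

$$\Big\{\frac{\sinh^2(\omega/2)}{\sinh^2(\theta/2)}+\frac{\sinh\omega}{\sinh(\theta/2)}\Big\}\|f\|_*\|g\|_*\le0.21\,\|f\|_*\|g\|_*$$

in absolute value, the last step using the convexity of $\sinh$. Thus $Q^{-1/2}\Gamma Q\Gamma^{-1}Q^{-1/2}$ is within $0.21$ of the identity in spectral norm. Its Kronecker square is then within $1.21^2-1<1/2$ of the identity.

Put $\Omega=\Gamma\otimes\Gamma$ and $f=\Omega Rw_B$. Since $Rw_B=1$ on the support of $w_B$, for each $i\in B$,

$$\psi^Tw_B=f^T\Omega R^{-1}\Omega^{-1}f\ge\tfrac12\|f\|_*^2\ge\tfrac12f(i)^2=\tfrac12\psi(i).\qquad\square$$

*4.2. The limits of improvement*

**Theorem 2**. *Under model* (1), *consider any blocking of the $N\times N$ grid into $m$ blocks, not necessarily of equal size, and let $b=n/m$.*

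(a) *If $\Lambda=1$, then* $\mathrm{maxLoss}+N^{-1}\ge c\,b^{-1/2}$.

(b) *In general,* $\mathrm{maxLoss}+N^{-1}\ge c\,(\Lambda^2b)^{-2/3}$.

(c) *Whatever $\Lambda$ may be,* $\mathrm{maxLoss}+N^{-2}\ge c\,b^{-2}$.

*Proof.* In each part, let $\varepsilon$ be the left side. We may assume that $\varepsilon$ is below a small absolute constant, since otherwise the assertion holds for small $c$.

(a) Take $\theta=1/N$, so that $1\le E\le3/2$ and $\lambda\ge4m/9$. Let $s=\lceil C_1\varepsilon N\rceil$, with $C_1$ a large absolute constant. As $\varepsilon$ is small, $2s\le N$. Let $\chi$ be the sum of $\chi_s$ and its mirror image, and put

$$\psi=\chi\otimes\mathbf 1+\mathbf 1\otimes\chi-\mathbf 1\otimes\mathbf 1.$$

By (13), $\psi^Tw_I\ge2E-E^2\ge3/4$ and $\|\psi\|_*\le C(N/s)^{1/2}$. For large enough $C_1$, (11) gives $\psi^TW\ge\lambda/2\ge2m/9$.

On the other hand, $\psi\le\chi\otimes\chi$ entrywise, and the entries of $W$ lie in $[0,1]$ because $\Lambda=1$. So $\psi^TW\le4s^2$. Since $\varepsilon N\ge1$, it follows that $m\le C\varepsilon^2N^2$, which is (a).

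(b) Let $a=\lceil34\sqrt\varepsilon N\rceil$ and $s=\lceil96\varepsilon N\rceil$. Then $s\le a\le N$, $a\le35\sqrt\varepsilon N$ and $s\le97\varepsilon N$. Let $m_0$ be the number of blocks that meet the corner square $[a]^2$. We bound $m_0$ from below at one value of $\rho$ and from above at another.

First take $\theta=1/N$. By (11) and (13),

$$(\chi_a\otimes\chi_a)^TW\ge\lambda\big\{1/4-3(2\varepsilon)^{1/2}N/a\big\}\ge\lambda/8\ge m/18. \tag{14}$$

All correlations now exceed $\exp(-2)$, so (3) gives $|w_{B_u}|_1\le C\Lambda$ for each block. Only $m_0$ blocks contribute to (14). Therefore

$$m_0\ge cm/\Lambda. \tag{15}$$

Next take $\theta=1/a$, and let $W$, $\lambda$ and $E$ refer to this value. For the vector $\psi$ of Proposition 3, every block contributes positively to $\psi^TW$. A block that meets $[a]^2$ contributes at least $\exp(-2/5)/2$. By (4) and (12), $\varphi^Tw_0$ and $\|\varphi\|_*$ are $O(1)$, and by (13), $(2\varepsilon)^{1/2}E\le1$. Thus (11) yields

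$$m_0\le C\psi^TW\le C\lambda. \tag{16}$$

At the same $\theta$, apply (11) and (13) to $\chi_s\otimes\mathbf 1$. This gives

$$(\chi_s\otimes\mathbf 1)^TW\ge\lambda E\{1/2-(6\varepsilon N/s)^{1/2}\}\ge\lambda E/4\ge\lambda N/(12a).$$

The left side is at most $\Lambda sN$, because no entry of $W$ exceeds $\Lambda$. So $\lambda\le12\Lambda as$. Together with (15) and (16), this shows that

$$m\le C\Lambda^2as\le C\Lambda^2\varepsilon^{3/2}N^2,$$

which is (b).

(c) Define $a$ as in (b). Again $a\le35\sqrt\varepsilon N\le N$, and (14) holds at $\theta=1/N$. At most $a^2$ blocks contribute to (14), each by at most $\|\chi_a\|_*^2\|w_I\|\le3N/a$. Hence $m\le54Na\le C\sqrt\varepsilon N^2$. □

For the sizes in Corollary 1(b), $N^{-1}=o(b^{-2/3})$ as $K\to\infty$, uniformly in $d$. Theorems 1 and 2 therefore give the following.

**Corollary 2**. *Let $L=\lceil K/\log K\rceil$, $d^2\ge L$, $N=KLd$ and $b=K^2L$. Fix $\Lambda_0$ at least as large as the constant in Theorem* 1(b). *For all sufficiently large $K$, the minimum of* maxLoss *over blockings with blocks of size $b$ and $\Lambda\le\Lambda_0$ lies between*

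$$c\,\Lambda_0^{-4/3}\,b^{-2/3}\qquad\text{and}\qquad C\,b^{-2/3}(\log b)^{1/3}.$$

*Every such blocking with nonnegative weights, including every one into Cartesian products, has* $\mathrm{maxLoss}\ge c\,b^{-1/2}$.

*4.3. Separate correlation parameters for the two axes*

Parquet blocking relies on its two orientations having the same interior weight, which holds because the axes share one value of $\rho$. Without this, the order of CW blocking cannot be improved on large grids, whatever the signs and sizes of the weights.

**Theorem 3**. *Let $R$ be the Kronecker product of two $N\times N$ AR(1) matrices with parameters $\rho_1$ and $\rho_2$. Let* $\mathrm{maxLoss}_2$ *be the supremum of* Loss *over $0\le\rho_1,\rho_2<1$. Every blocking with blocks of size at most $b$ has*

$$\mathrm{maxLoss}_2+N^{-1}\ge c\,b^{-1/2}.$$

*The CW blocking* (5), *with $b=M^2$, has* $\mathrm{maxLoss}_2\le4/(3\sqrt b)$.

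*Proof.* The last assertion follows by applying (6) to each axis.

A block $B$ lies in the product of its two projections. So the number of rows it meets, plus the number of columns it meets, is at least $2|B|^{1/2}\ge2|B|/\sqrt b$. Interchanging the axes if necessary, there are at least $N^2/\sqrt b$ pairs consisting of a block and a row that it meets.

Take $\rho_1=\exp(-1/N)$ and $\rho_2=0$, so that the rows are independent. The weights of a block within a row are given by (4). They lie in $(0,1]$ and sum to at least 1. As $\mathrm{ESS}=EN\le3N/2$, it follows that $\lambda\ge2N/(3\sqrt b)$.

Let $\varepsilon=\mathrm{maxLoss}_2+N^{-1}$, which we may assume small, and let $s=\lceil96\varepsilon N\rceil$. Inequality (11) holds for any correlation matrix. For $\psi=\chi_s\otimes\mathbf 1$, we now have $\psi^Tw_I\ge N/2$ and $\|\psi\|_*^2\le2N^2/s$. Hence $sN\ge\psi^TW\ge\lambda N/4$, and so $97\varepsilon N\ge s\ge N/(6\sqrt b)$. □

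**5. Concluding Remarks**

Under model (1), and for the sizes in Corollary 2, the best exponent for the worst-case loss is $2/3$ among blockings with bounded cancellation. Nonnegative weights cannot give more than $1/2$. Our comparison with CW blocking is asymptotic and concerns the worst case. We do not claim an improvement at each $\rho$, and we have not evaluated the constant in Theorem 1, which governs the block size at which the gain sets in.

Two gaps remain. One is the factor $(\log b)^{1/3}$ in Corollary 2, which arises because the seams of all parents converge at the corners. The other concerns unbounded cancellation, where our results only place the best exponent between $2/3$ and $2$. By Theorem 2(b), a worst-case loss below $b^{-2/3-\epsilon}$ on a grid with $N\ge b^{2/3+\epsilon}$ would require $\Lambda\ge cb^{3\epsilon/4}$.

The proofs depend on separability and on the Markov property along each axis. They do not cover the Matérn models based on the $L_2$-distance. It would be of interest to know whether a similar gain is available there.

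**Appendix**

*Proof of Theorem* 1.

(a) Let $W$ refer to parquet blocking. Put $V=(\beta/\alpha)\,v\otimes v$, a multiple of the corresponding vector for the parent blocking. We shall show that

$$\|W-V\|^2\le C\Big(\frac{\log K}{K^2}+\frac1{Kd^2}\Big)\|V\|^2. \tag{A.1}$$

This suffices by (2), because $\sin\angle(W,V)\le\|W-V\|/\|V\|$ and the sine of the angle between two lines obeys the triangle inequality.

*Step 1: scalar inequalities.* Let $z=\theta d/2$, so that $\alpha=\tanh z$ and $\beta=\tanh Lz$. The function $\tanh$ is subadditive, and for $u>0$,

$$u(1-\tanh u)\le u(1-\tanh^2u)\le\tanh u\le u.$$

Hence

$$\alpha\le\beta\le L\alpha,\qquad\alpha'z\le\alpha/2,\qquad\beta'L\alpha\le\beta/2,\qquad1-\beta^2\le\beta/(L\alpha). \tag{A.2}$$

Also $\beta'\le\alpha'$, and $\beta'\le\rho^{2d}\le4\alpha'^2$ since $L\ge2$. It follows that

$$\beta-\alpha\le2\alpha'\beta,\qquad\beta'^2(L\alpha-\beta)\le\beta'^2L\alpha\beta^2\le2\alpha'^2\beta^3. \tag{A.3}$$

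Next, $\|v\|^2\ge(\mathbf 1^Tv)^2/E$, where $\mathbf 1^Tv=d\{1+\alpha(M-1)\}$ and $E\le1+zM$. The number $1+\alpha(M-1)$ is at least $\alpha M$. It is also at least $\alpha(1+zM)/(2z)\ge\alpha'E$. So $\|v\|^2\ge\alpha\alpha'd^2M$, and

$$\|V\|\ge\alpha'\beta\,d^2KL. \tag{A.4}$$

*Step 2: the vectors $D_t(k)$.* Fix a parent, and put $e=\delta_1+\delta_M$ and $e_t=\delta_t+\delta_{M-L+t}$. By (4), $w_{G_t}=\beta\mathbf 1_{G_t}+\beta'e_t$. Define $r_t(k)$ by

$$D_t(k)=\alpha\mathbf 1_{\{x^*\le k\}}-\beta\mathbf 1_{G_t\cap\{x^*\le k\}}+\alpha'e-\beta'e_t+r_t(k). \tag{A.5}$$

We need three facts.

(i) *We have $|r_t(0)|_1\le4\alpha'$. For $k\ge1$, $r_t(k)$ is supported on $\{k\le x^*\le k+L\}$ and $|r_t(k)|_1\le8\alpha'\beta$.*

The first claim holds as $D_t(0)=0$. For $k\ge1$, the set $A_t(k)$ contains $1$ and $M$ and has gaps between $1$ and $L$. By (4), $r_t(k)$ can be nonzero only where $x^*=k$, or where $x\in G_t$ and $k<x^*\le k+L$. There are at most four such points, and each entry is at most $\beta-\alpha$ in absolute value. Now use (A.3).

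(ii) *We have $|D_t(1)-(e-e_t)/2|_1\le2\beta$.*

Indeed, adjoining the point 1 to $G_t$ changes its weight vector by $(\delta_1-\delta_t)/2+\tau((t-1)d)(\delta_1+\delta_t)/2$. The other end is similar.

(iii) *Let $1\le k'\le k\le k'+6L$ and $\Delta=D_t(k)-D_t(k')$. Then $\|\Delta\|^2=O(L\alpha-\beta)$ and $|\Delta|_1=O(L\alpha)$. As vectors on $[N]$, both $\Delta$ and $R_1\Delta$ vanish outside the one or two intervals corresponding to $\{k'\le x^*\le k+L\}$.*

To see this, note that $A_t(k)$ arises from $A_t(k')$ by subdividing $O(1)$ gaps. These have lengths $g\le L$ and lie in the stated intervals. By (4), the subdivision of a gap changes weights only within that gap, endpoints included, and contributes at most $2g\alpha$ to $|\Delta|_1$. It raises the total weight by at most $g\alpha-\tau(gd)\le L\alpha-\beta$, by subadditivity. As the two sets are nested, $\|\Delta\|^2=\mathbf 1^T\Delta$. This proves the two bounds.

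Further, $R_1\Delta$ vanishes on $A_t(k')$. On a gap that is not subdivided, it is a linear combination of $\rho^x$ and $\rho^{-x}$ in the original coordinate, with zeros at both ends, and hence vanishes throughout. Beyond an extreme point of $A_t(k')$, it is a multiple of one of these functions and again vanishes. This proves (iii).

*Step 3: summation within a parent.* From (8),

$$|\ell(y)-Lj(y)/\gamma|\le L,\qquad|h(x)-L\gamma j(x)|\le2L\qquad(x,y\in[M]). \tag{A.6}$$

In particular, $\ell$ and $h$ change by at most $6L$ when their argument moves by $L$. This also holds when the argument leaves $[M]$.

For $1<y<M$, we have $\ell(y)\ge1$. With $t=\bar y$, put

$$\xi_y=\beta r_t(\ell(y)),\qquad\zeta_y=\beta'\sum_{y'=y\pm L}\big\{D_t(\ell(y))-D_t\big(\max\{1,\min(\ell(y),\ell(y'))\}\big)\big\},$$

and let $\nu_y$ count the $y'=y\pm L$ with $\ell(y')=0$. For $y=1,M$, put $\xi_y=\beta r_{\bar y}(0)$, $\zeta_y=0$ and $\nu_y=0$. Then (10) becomes

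$$p_y=\beta D_t(\ell(y))+\zeta_y+\beta'\nu_yD_t(1). \tag{A.7}$$

By (i), (iii), (A.2) and (A.3), for $1<y<M$,

$$|\xi_y|_1=O(\alpha'\beta^2),\qquad\|\zeta_y\|^2=O(\alpha'^2\beta^3),\qquad|\zeta_y|_1=O(\beta). \tag{A.8}$$

Let $\tilde e_t=\sum_{y\in G_t}\nu_y\delta_y$. This equals $e_t$ for $1<t<L$, while $\tilde e_1=\delta_{L+1}+\delta_{M-L+1}$ and $\tilde e_L=\delta_L+\delta_{M-L}$.

Define $\xi'_x$ and $\zeta'_x$ in the same way for the columns. As $h\ge1$ on $[M]$, no column is exceptional. Thus (A.8) holds for all of them, and the analogue of $\tilde e_t$ is $e_t$ itself.

Insert (A.5) in the first term of (A.7), do the same for the columns, and sum (9) over $t$. The first two terms of (A.5) contribute $\alpha\beta-\beta^2\mathbf 1_{\{\bar x=\bar y\}}$, through the rows at horizontal sites and through the columns at vertical sites. The terms with coefficients $\beta^2$ and $\beta\beta'$ then cancel against those in $\sum_tw_{G_t}\otimes w_{G_t}$. On the parent,

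$$V=\alpha\beta\,\mathbf 1\otimes\mathbf 1+\alpha'\beta(e\otimes\mathbf 1+\mathbf 1\otimes e)+(\alpha'^2\beta/\alpha)\,e\otimes e.$$

Therefore the restriction of $W-V$ to the parent is

$$\sum_{1<y<M}(\xi_y+\zeta_y)\otimes\delta_y+\sum_{x\in[M]}\delta_x\otimes(\xi'_x+\zeta'_x)+U. \tag{A.9}$$

Here $U=\xi_1\otimes\delta_1+\xi_M\otimes\delta_M+\sum_{t\in[L]}U_t$, with

$$U_t=\beta'^2e_t\otimes e_t+\beta'D_t(1)\otimes\tilde e_t+\beta'e_t\otimes D_t(1)-\frac{\alpha'^2\beta}{L\alpha}\,e\otimes e.$$

*Step 4: the corners.* We claim that $\|U_t\|=O(\alpha'\beta)$. If $\beta\ge1/2$, this follows from $|U_t|_1=O(\alpha')$.

Let $\beta<1/2$, so that $\alpha'>1/4$. Both $\alpha'$ and $\beta'$ equal $1/2+O(\beta)$, and $\beta/(L\alpha)=1+O(\beta)$ by (A.2). By (ii), up to an error whose $|\cdot|_1$-norm is $O(\beta)$, $U_t$ equals

$$\tfrac14\{e_t\otimes e_t+(e-e_t)\otimes\tilde e_t+e_t\otimes(e-e_t)-e\otimes e\}=\tfrac14(e-e_t)\otimes(\tilde e_t-e).$$

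Each factor on the right is a sum of two differences $\delta_x-\delta_{x'}$ with $|x-x'|\le L$. Such a difference has squared norm at most $2(1-\rho^{Ld})\le4\beta$. The claim follows.

With (i), we obtain $\|U\|=O(L\alpha'\beta)$. By (A.4), the sum of the terms $U$ over the $d^2$ parents has norm $O(\|V\|/K)$, in accordance with (A.1).

*Step 5: the seams.* Divide $I$ into consecutive horizontal strips of $g$ rows each, and let $F_i$ be supported on the $i$th strip. Then

$$\Big\|\sum_iF_i\Big\|^2\le\frac3{\tau(g)}\sum_i\|F_i\|^2, \tag{A.10}$$

and the same holds for vertical strips.

To prove (A.10), let $i<i'$. Let $y_1$ be the last row of strip $i$ and $y_2$ the first row of strip $i'$. Put $f=\sum_y\rho^{y_1-y}F_i(\cdot,y)$ and $f'=\sum_y\rho^{y-y_2}F_{i'}(\cdot,y)$. Then $\langle F_i,F_{i'}\rangle=\rho^{y_2-y_1}\langle f,f'\rangle$. Since $\|f\|^2=\langle F_i,f\otimes\delta_{y_1}\rangle$, we have $\|f\|\le\|F_i\|$, and similarly $\|f'\|\le\|F_{i'}\|$. Thus

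$$|\langle F_i,F_{i'}\rangle|\le\rho^{(i'-i-1)g}\,\|F_i\|\,\|F_{i'}\|.$$

Now (A.10) follows from $1+2/(1-\rho^g)\le3/\tau(g)$.

Fix a parent coordinate $y$ with $1<y<M$, and write $j=j(y)$. Divide $I$ into $K$ vertical strips of width $Ld$. By (i), (iii) and (A.6), the vectors $\xi_y$, $\zeta_y$ and $R_1\zeta_y$ of parent $q$ vanish outside the strips $i$ with

$$|\min(i,K+1-i)-j/\gamma_q|\le C.$$

Each parent thus uses $O(1)$ strips. The numbers $j/\gamma_q$ are at least $j/(4d^2)$ apart, so each strip is used by $O(n_j)$ parents, where $n_j=1+d^2/j$.

Consequently, each of the $d^2$ vectors $\zeta_y\otimes\delta_y$, one for each parent, is orthogonal to all but $O(n_j)$ of the others. By (A.8), their sum has squared norm $O(\alpha'^2\beta^3d^2n_j)$.

The sum of the $d^2$ vectors $\xi_y\otimes\delta_y$ has $|\cdot|_1$-norm $O(\alpha'\beta^2n_j)$ in each strip, and $O(\alpha'\beta^2d^2)$ in all. By (A.10) with $g=Ld$, its squared norm is also $O(\alpha'^2\beta^3d^2n_j)$.

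Row $y$ of every parent lies in the $y$th horizontal strip of width $d$. Each value of $j$ arises from at most $2L$ values of $y$. So, by (A.10) with $g=d$, the first term of (A.9), summed over all parents, has squared norm at most

$$\frac{CL}{\alpha}\,\alpha'^2\beta^3d^2\sum_{j=1}^Kn_j\le C\alpha'^2\beta^2d^4L^2\Big(\log K+\frac K{d^2}\Big),$$

where we used $\beta\le L\alpha$. The second term of (A.9) obeys the same bound, because the numbers $\gamma_qj$ are $j/d^2$ apart. In view of (A.4), this completes the proof of (A.1).

(b) We apply $R$ to the absolute value of each term in (9), recalling that $0\le R_1w_A\le1$. The first term contributes at most 1.

For the second term, use (A.7). We have $R_1|D_t(k)|\le2$ for every $k$, and $R_1|\zeta_y|=O(\beta)$ by (A.8). Hence $R_1|p_y|\le C\beta+\nu_y$ entrywise. Moreover, $\beta R_1\mathbf 1_{G_t}\le R_1w_{G_t}\le1$ and $\sum_{y\in G_t}\nu_y=2$. So the second term contributes $O(1)$ at every site, uniformly in $\rho$. The third term is handled in the same way. □
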